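# Fitting an Orthogonal Yee Grid to the Fourteen Bravais Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yee's scheme uses a rectangular grid, and the translation lattice of a photonic crystal usually has to be strained before it lies on such a grid. We ask how small this strain can be at mesh size $h$ when the grid may be rotated and its spacings may vary within a factor of two. The answer is $h^{3+o(1)}$ for almost every triclinic lattice and $h^{4+o(1)}$ for almost every monoclinic lattice. The other eleven Bravais types need no strain, and $O(h^{18/11})$ is possible for every lattice. If instead one grid axis follows a fixed lattice vector, then for almost every lattice the bands converge with order at most $3/2$, even in vacuum. For smooth scalar permittivity, rotated grids give second order outside a set of triclinic shapes of Hausdorff dimension at most $9/2$ in the five dimensional space of shapes. They also retain the FFT-based nullspace free method. The main proof counts six-tuples of rational points near a conic, using incidence estimates for well spaced tubes, and then applies Hecke operators.

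## 1. Introduction

An isotropic photonic crystal is described by a positive permittivity $\varepsilon$ that is periodic under a lattice $\Lambda\subset\mathbb R^3$. With the permeability normalized to one, its bands $\lambda_1(k)\le\lambda_2(k)\le\cdots$ solve the Maxwell eigenvalue problem

$$\nabla\times\varepsilon^{-1}\nabla\times H=\lambda H,\qquad \nabla\cdot H=0,\qquad H(x+a)=e^{2\pi\imath k\cdot a}H(x)\quad(a\in\Lambda).\tag{1}$$

Yee's scheme [14] discretizes (1) with a diagonal mass matrix. Huang, Li, Li, Lin, Lin and Tian [9], extending [8], diagonalize its difference operators by FFT for all fourteen Bravais lattices and remove the nullspace of the discrete double curl. They place the $x$-axis along a lattice vector $a_1$ and round $a_2,a_3$ to grid points [9, (18), (24), (25)]. The lattice being computed is therefore a strained copy of $\Lambda$.

In this paper we ask how much of that strain is unavoidable. Let $L=\{g:g\cdot\Lambda\subset\mathbb Z\}$ be the reciprocal lattice. The least strain at mesh size about $1/t$ is governed by

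$$\sigma_L(t)=\min\Big\{\max_{i\ne j}\frac{|g_i\cdot g_j|}{|g_i||g_j|}\ :\ g_1,g_2,g_3\in L,\ 0<|g_i|\le t\Big\}.\tag{2}$$

Its behavior as $t\to\infty$ is as follows. The first row is classical.

| Bravais types | every lattice | almost every lattice |
|---|---|---|
| cubic, tetragonal, orthorhombic, hexagonal, rhombohedral (11) | $0$ | $0$ |
| monoclinic (2) | $O(t^{-2})$ | $t^{-4+o(1)}$ |
| triclinic (1) | $O(t^{-18/11})$ | $t^{-3+o(1)}$ |

The usual treatments of an oblique lattice are a staircased cell, an orthogonal supercell when one exists, and a change of coordinates [12]. The last makes the material tensors nondiagonal and is not considered here. Lattices with an exact orthogonal sublattice are studied by Fukshansky, Guerzhoy and Kühnlein [4]. For arbitrary lattices, the closest work we know is that of Strapasson [13]. His rounding construction gives the rate $t^{-1}$, and his faster rates concern lattices with an integral generator matrix. Beresnevich's general theorem on rational points near manifolds [1] reaches distance $t^{-4/3}$ in codimension three, which is the codimension of the orthogonality conditions. Our bound for every lattice adapts his method. The use of Hecke operators to obtain almost everywhere exponents follows [5, 10], although here the spectral gap by itself gives only the exponent $1$. The exponent $3$ comes from a reduction to the incidence theorem of Guth, Solomon and Wang [7].

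The paper is organized as follows.

- In Sec. 2 we define general Yee grids and relate their strain $\tau$ to (2).
- In Sec. 3 we extend the eigen-decomposition of [9] to these grids. For smooth $\varepsilon$ we bound the band error by $O(h^2+\tau)$, which is sharp in vacuum.
- In Sec. 4 we show that an aligned working cell loses second order for almost every lattice.
- In Sec. 5 we count well spaced points near lines and conics.
- In Sec. 6 we prove the main result, $\sigma_L(t)=t^{-3+o(1)}$ for almost every $L$.
- In Sec. 7 we prove $\sigma_L(t)=O(t^{-18/11})$ for every $L$.
- In Sec. 8 we draw the consequences for band computations, and Sec. 9 concludes. The thirteen non-triclinic types are treated in Appendix A.

We write $\xi(\theta)=e^{2\pi\imath\theta}$, and $e_i$ for the standard unit vectors. The notation $A\ll B$ means $A\le CB$, and $A\asymp B$ means $A\ll B\ll A$. The exponent $\eta>0$ is arbitrarily small and may change from line to line. Constants may depend on $\eta$ and on fixed data, such as a given lattice, $\varepsilon$ and the band index. A *shape* is a lattice up to rotation and scaling. "Almost every" refers to Lebesgue measure on the Gram matrices of the type in question. Passing from $\Lambda$ to $L$ preserves null sets and Hausdorff dimension. An empty minimum in (2) is set to $1$.

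## 2. Yee grids, strain and reciprocal vectors

A *Yee grid* for $\Lambda$ consists of spacings $\delta_1,\delta_2,\delta_3>0$ and a real matrix $F$ such that

$$F\Lambda\subset\Gamma:=\delta_1\mathbb Z\times\delta_2\mathbb Z\times\delta_3\mathbb Z,\qquad \tau:=\|FF^\top-I\|_2\le\tfrac12 .$$

We call $\tau$ the *strain*. It vanishes exactly when $F$ is orthogonal. The mesh size is $h=\max\delta_i$, and the number of cells is $N=[\Gamma:F\Lambda]\asymp(\delta_1\delta_2\delta_3)^{-1}$. The grid is *balanced* if $\min\delta_i\ge h/2$.

In the notation of [9], the grid constructed there has

$$Fa_1=(a,0,0),\qquad Fa_2=(m_1\delta_x,b,0),\qquad Fa_3=(m_2\delta_x,m_3\delta_y,c).$$

**Lemma 1.** *Every Yee grid satisfies $\sigma_L(2/\min\delta_i)\le2\tau$. Conversely, if $\sigma_L(t)\le1/4$, there is a Yee grid with all $\delta_i\in[1/t,2/t)$ and $\tau\le2\sigma_L(t)$.*

*Proof.* The inclusion $F\Lambda\subset\Gamma$ says that $g_i=F^\top e_i/\delta_i$ belongs to $L$. The vectors $\delta_ig_i$ have Gram matrix $FF^\top$, which gives the first claim.

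For the second, take a minimizing triple in (2). Replace its vectors by integer multiples with lengths in $(t/2,t]$. Let $\delta_i=1/|g_i|$, and let $F$ have rows $g_i^\top/|g_i|$. Then $FF^\top-I$ has zero diagonal, and its other entries are at most $\sigma_L(t)$ in modulus. □

## 3. Eigen-decomposition and band error on a general grid

Each field component is a function on a copy of $\Gamma$, shifted by the usual Yee offset, and satisfies $u(x+Fa)=\xi(k\cdot a)u(x)$ for $a\in\Lambda$. Let $K_i$ be the shift by $\delta_ie_i$ and $C_i=(K_i-I)/\delta_i$. Let $\mathcal C$ be the discrete curl formed from the $C_i$, and let $\mathcal B$ be the diagonal matrix of samples of $\varepsilon\circ F^{-1}$. For $k\notin L$, denote by $\lambda_j^h(k)$ the $j$-th positive eigenvalue of

$$\mathcal C^*\mathcal CE=\lambda\mathcal BE,\tag{3}$$

and put

$$\operatorname{err}_j=\sup_{k\notin L}|\lambda_j^h(k)-\lambda_j(k)|.$$

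In [9] the function sampled on the working cell is $\varepsilon$ itself. The two conventions agree in vacuum, so our lower bounds apply to that scheme as it stands.

Let $\Pi=\prod_i[-\frac1{2\delta_i},\frac1{2\delta_i})$.

**Lemma 2.** *The waves $N^{-1/2}\xi(q\cdot x)$, $q\in F^{-\top}(k+L)\cap\Pi$, form an orthonormal eigenbasis common to $C_1,C_2,C_3$. The matrix $T$ of this basis and its adjoint can be applied in $O(N\log N)$ operations.*

*Proof.* After division by $\xi(F^{-\top}k\cdot x)$, a grid function is a function on the group $\Gamma/F\Lambda$, and these waves become its characters. The Smith normal form writes this group as a product of three cyclic groups, as in [6]. Hence $T$ is a three dimensional discrete Fourier transform, up to permutations and a diagonal factor. □

This is the analogue of [9, (46)], which is all that the nullspace free reduction in [9, Secs. 6–7] requires of the grid.

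**Theorem 1.** *If $\varepsilon$ is smooth, scalar and positive, then $\operatorname{err}_j\ll h^2+\tau$ for each $j$ and all Yee grids with $h$ small. If $\varepsilon\equiv1$, then also $\operatorname{err}_1\gg h^2+\tau$.*

*Proof.* The $\lambda_j(k)$ are the min-max values of

$$\int|\nabla\times E|^2\Big/\inf_\phi\int\varepsilon|E-\nabla\phi|^2$$

on Bloch fields modulo gradients. The substitution $E(x)=F^\top E'(Fx)$ preserves gradients and changes this quotient by a factor $1+O(\tau)$. It therefore suffices to compare (3) with the continuous problem for $(F\Lambda,\varepsilon\circ F^{-1},F^{-\top}k)$. The estimates below are uniform in $F$ and $k$.

Identify grid fields with their trigonometric interpolants from Lemma 2. The discrete curl has symbol $\imath s(q)\times$, where

$$s_i(q)=\frac2{\delta_i}\sin(\pi\delta_iq_i),\qquad 4|q|\le|s(q)|\le2\pi|q|,\qquad|s(q)-2\pi q|\ll h^2|q|^3\quad(q\in\Pi).\tag{4}$$

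The $\lambda^h_j$ are the eigenvalues of $\mathcal C\mathcal B^{-1}\mathcal C^*$ on the fields with $s(q)\cdot\hat H(q)=0$.

Put $\|u\|_m^2=\sum_q(1+|q|)^{2m}|\hat u(q)|^2$. On grid fields this norm is equivalent to the one defined by difference quotients of order at most $m$. In both the discrete and the continuous setting, Fourier expansion gives

$$\|u\|_{m+1}\ll\|\operatorname{curl}u\|_m+\|\operatorname{div}u\|_m+\|u\|_0 .$$

For an eigenfield $H$ put $E=\varepsilon^{-1}\operatorname{curl}H$, where $\varepsilon$ now stands for $\varepsilon\circ F^{-1}$. Then $\operatorname{curl}E=\lambda H$, $\operatorname{div}(\varepsilon E)=0$ and $\|E\|_0^2\ll\lambda\|H\|_0^2$. The Leibniz rule, for derivatives or for differences, gives $\|\operatorname{div}E\|_m\ll\|E\|_m$. By induction, $\|H\|_m\ll\|H\|_0$ for every $m$, as long as $\lambda$ is bounded.

Let $H$ be a unit vector in the span of the first $j$ continuous eigenfields. Discard its frequencies outside $\Pi$ and project each remaining coefficient onto $s(q)^\perp$. By (4) this changes $H$ by $O(h^2)$ in every norm $\|\cdot\|_m$. On such uniformly smooth fields, the two curls differ by $O(h^2)$. By Poisson summation, the grid averages in the Rayleigh quotient also differ from the exact averages by $O(h^2)$.

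The min-max principle gives $\lambda_j^h\le\lambda_j+O(h^2)$. In particular $\lambda^h_j$ is bounded. Projecting the coefficients of discrete eigenfields onto $q^\perp$ then gives the reverse inequality in the same way.

Now let $\varepsilon\equiv1$ and $k=F^\top q$, with $q\ne0$ in a small fixed ball. Then $\lambda_1=4\pi^2|k|^2$ and $\lambda_1^h=|s(q)|^2$, so

$$\lambda_1^h-\lambda_1=4\pi^2q^\top(I-FF^\top)q-\frac{4\pi^4}3\sum_i\delta_i^2q_i^4+O(h^4).$$

All norms on polynomials of degree at most four are equivalent. Hence the supremum of $|\lambda_1^h-\lambda_1|$ over the ball is $\gg\tau+h^2$. □

## 4. Strain of an aligned working cell

Fix a basis $a_1,a_2,a_3$ of $\Lambda$. Call a grid *aligned* if $Fa_1$ is parallel to $e_1$. The grids of [9] are aligned, and they remain so under any other rounding rule.

**Theorem 2.** *For almost every $\Lambda$, each fixed basis and each $\eta>0$, all aligned grids satisfy $\tau\gg\delta_1^{3/2+\eta}$. In vacuum and for small $h$, they satisfy $\operatorname{err}_1\gg N^{-3/5-\eta}$, and the balanced ones satisfy $\operatorname{err}_1\gg h^{3/2+\eta}$.*

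*Proof.* Write $(Fa_j)_1=n_j\delta_1$ with $n_j\in\mathbb Z$, so that $|n_1|\asymp1/\delta_1$. For $j=2,3$,

$$\frac{n_j}{n_1}=\frac{Fa_1\cdot Fa_j}{|Fa_1|^2}=\theta_j+O(\tau),\qquad\theta_j=\frac{a_1\cdot a_j}{|a_1|^2}.$$

The series $\sum n^2n^{-3-2\eta}$ converges. By Borel–Cantelli, almost every $(\theta_2,\theta_3)$ is therefore at distance $\gg n^{-3/2-\eta}$ from all rational points with denominator $n$. There are countably many bases, so the first claim follows.

Theorem 1 now gives $\operatorname{err}_1\gg\delta_1^{3/2+\eta}+\delta_2^2+\delta_3^2$, which implies the other two claims. □

Moreover, if $\theta_2$ is irrational, then $n_1\theta_2$ is at distance at least $1/4$ from $\mathbb Z$ for a set of $n_1$ of density $1/2$. Balanced aligned grids with these $n_1$ have $\operatorname{err}_1\gg h$ in vacuum.

## 5. Well spaced points near lines and conics

There are about $t^9$ triples in (2), and each is orthogonal to within $\rho$ for a set of Gram matrices of volume about $\rho^3$ or less. To reach $\rho=t^{-3}$, we must show that these sets overlap little. The guide is a classical fact: if two triangles are self-polar for one conic, their six vertices lie on another conic. Inverting the coordinates turns conics through the first triangle into lines. We therefore begin with lines.

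**Theorem A** ([7, Theorem 1.1]). *Let $1\le X\le\delta^{-1}$. Let $\mathbb T$ be a set of $\asymp X^2$ tubes of size $\delta\times1$ in the unit square, with $O(1)$ of them in each $X^{-1}\times1$ rectangle. If $r>\max(\delta^{1-\eta}|\mathbb T|,1)$, then the number of $\delta$-balls centered on $\delta\mathbb Z^2$ that meet at least $r$ tubes is $\ll\delta^{-\eta}r^{-3}|\mathbb T|^2$.*

A smaller family with the same spacing can be completed to one of size $\asymp X^2$. We need a version with two different spacings. Estimates of this kind are due to Fu, Gan and Ren [3]. We derive the required form from Theorem A.

**Lemma 3.** *Let $1\le X\le Y$ and $0<\delta\le1$. Let $Z\subset[-1,1]^2$ be such that the points $(Xz_1,Yz_2)$, $z\in Z$, are $\frac14$-separated. Put $r(\mu)=\#\{z\in Z:|\mu_0+\mu_1z_1+\mu_2z_2|\le\delta\}$. Then*

$$\int_{|\mu|\le1}r(\mu)^3\,d\mu\ll(Y/\delta)^\eta\big(\delta XY+\delta^2XY^3+\delta^3X^3Y^3\big).\tag{5}$$

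*Proof.* We first prove the same bound for the integral over the unit sphere. A disc of radius $1/X$ contains $O(Y/X)$ points of $Z$. So $Z$ splits into $J\ll Y/X$ sets that are $1/X$-separated. Let $r_i$ be their counting functions. We claim that

$$\int_{r_i\ge2}r_i^3\ll(Y/\delta)^\eta(\delta^2X^4+\delta^3X^6).\tag{6}$$

If $\delta\gg1/X$, this follows from $r_i\ll\delta X^2$. Otherwise, project the sphere centrally onto the faces of a cube. The bands $|\mu\cdot(1,z)|\le\delta$ become tubes of width $O(\delta)$, spaced as in Theorem A. Thus $\{r_i\ge n\}$ has area $\ll\delta^{2-\eta}n^{-3}X^4$ whenever $n\ge2$ and $n>C\delta^{1-\eta}X^2$. Summing over dyadic $n$, and bounding the smaller values of $r_i$ trivially, gives (6).

Where $r\ge2J$, the terms with $r_i\le1$ supply at most half of $r$. By Minkowski's inequality, this region contributes at most a constant times $J^3$ times the right side of (6), which is within (5).

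Where $r<2J$, we have $r^3\le r+2Jr(r-1)$. Also

$$\int r\ll\delta XY,\qquad\int r(r-1)\ll\sum_{z\ne z'}\frac{\delta^2}{|z-z'|}\ll\delta^2X^2Y^2\log(2Y).$$

For the last step, the points are $\gg1/Y$ apart, and a disc of radius $s\gg1/Y$ holds $O((1+sX)sY)$ of them. This proves the bound on the sphere.

For $\delta\le\nu\le1$, apply this bound with $\delta/\nu$ in place of $\delta$ and integrate against $\nu^2d\nu$. This costs at most a logarithm. The ball $|\mu|\le\delta$ contributes $O(\delta^3X^3Y^3)$. □

In the rest of this section $W$ is large, $\rho=W^{-2}$, and $C$ is any fixed constant.

**Lemma 4.** *If $Q$ is a $W^{-1}$-separated subset of $\{W^{-1}\le|x|,|y|\le1\}$, then*

$$\int_{|b|\le C}\#\{(x,y)\in Q:|b_0xy+b_1y+b_2x|\le C\rho\}^3\,db\ll W^\eta .$$

*Proof.* At the cost of a power of $\log W$, fix the signs of $x,y$ and assume $A\le|x|<2A$ and $B\le|y|<2B$. By symmetry take $W^{-1}\le A\le B\le1$. The points $z=(A/x,B/y)$ satisfy the hypothesis of Lemma 3 with $X=AW$ and $Y=BW$.

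Multiplying the inequality by $B/|xy|$ gives

$$|\mu_0+\mu_1z_1+\mu_2z_2|\le C\rho/A,\qquad\mu=(Bb_0,\ Bb_1/A,\ b_2).$$

Since $|z_1|\ge1/2$, a solution forces $|\mu|\ll1$. Also $db=AB^{-2}d\mu$. After a fixed rescaling of $\mu$, Lemma 3 with $\delta\asymp\rho/A$ bounds the integral by a constant times

$$W^\eta\frac A{B^2}\Big(B+\frac{B^3}A+B^3\Big)\ll W^\eta.\qquad\square$$

The next lemma is the overlap estimate, written in coordinates in which the first triple is $e_1,e_2,e_3$.

**Lemma 5.** *Let $c_0$ be a small absolute constant. For $j=1,2,3$, let $Q_j$ be a $W^{-1}$-separated subset of $\{x\in\mathbb R^3:x_j=1,\ |x_i|\le c_0\ (i\ne j)\}$. For a matrix $R=(a_{ij})$ with $j$-th column $R_j\in Q_j$, let $w(R)$ be the measure of the set of $d\in[1,2]^3$ for which all off-diagonal entries of $R^\top\operatorname{diag}(d)R$ have modulus at most $C\rho$. Then*

$$\sum_Rw(R)\ll W^\eta .$$

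*Proof.* The off-diagonal entries are

$$\begin{aligned}
S_{12}&=d_1a_{12}+d_2a_{21}+d_3a_{31}a_{32},\\
S_{13}&=d_1a_{13}+d_3a_{31}+d_2a_{21}a_{23},\\
S_{23}&=d_2a_{23}+d_3a_{32}+d_1a_{12}a_{13}.
\end{aligned}$$

We consider only $R$ with $w(R)>0$. After permuting the indices, assume

$$\max(|a_{12}|,|a_{21}|)\le\max(|a_{13}|,|a_{31}|)\le\max(|a_{23}|,|a_{32}|).$$

Let $\beta\le\gamma$ be the least numbers of the form $2^n/W$, $n\ge2$, that bound the second and third maxima. There are $O(\log^2W)$ pairs $(\beta,\gamma)$, so we may fix one.

**Part I. The case $\beta=4/W$.** There are $O(1)$ choices of $R_1$ and $O(\gamma W)$ choices of each other column. If $\gamma=4/W$, the sum is $O(1)$. Otherwise the condition on $S_{23}$ gives $w(R)\ll\rho/\gamma$, and the sum is $O(\gamma)$.

**Part II. A conic through the columns.** From now on let $\beta\ge8/W$. In $S_{13}$, the last term and the tolerance $C\rho$ together amount to at most $\frac12\max(|a_{13}|,|a_{31}|)$. The analogous statement holds for $S_{23}$. Hence

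$$\beta/8\le|a_{13}|,|a_{31}|\le\beta,\qquad\gamma/8\le|a_{23}|,|a_{32}|\le\gamma.\tag{7}$$

The Jacobian of $(S_{13},S_{23})$ with respect to $(d_1,d_2)$ is $a_{13}a_{23}(1-a_{12}a_{21})$. Therefore

$$w(R)\ll\rho^2/(\beta\gamma).\tag{8}$$

Choose one admissible $d$ and put

$$f_{u,v}(x)=ux_2x_3+vx_1x_3+x_1x_2,\qquad u=\frac{d_1a_{12}a_{13}}{d_3a_{31}a_{32}},\qquad v=\frac{d_2a_{21}a_{23}}{d_3a_{31}a_{32}}.$$

By (7), $|u|,|v|\le128$. Direct multiplication gives

$$d_3a_{31}a_{32}\big(f_{u,v}(R_1),\,f_{u,v}(R_2),\,f_{u,v}(R_3)\big)=\big(a_{21}a_{31}S_{23},\ a_{12}a_{32}S_{13},\ a_{13}a_{23}S_{12}\big).$$

It follows that

$$|f_{u,v}(R_j)|\ll\rho,\qquad j=1,2,3.\tag{9}$$

As affine functions of $(\gamma u,\beta v)$, the three values $f_{u,v}(R_j)$ have gradients

$$\Big(\frac{a_{21}a_{31}}\gamma,\frac{a_{31}}\beta\Big),\qquad\Big(\frac{a_{32}}\gamma,\frac{a_{12}a_{32}}\beta\Big),\qquad\Big(\frac{a_{23}}\gamma,\frac{a_{13}}\beta\Big).\tag{10}$$

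The two entries containing products have modulus at most $c_0$, and the other four have modulus in $[1/8,1]$. So these vectors are bounded, and any two of them have determinant $\gg1$ in modulus. In particular, (9) persists when $(u,v)$ moves in a rectangle with sides $\rho/\gamma$ and $\rho/\beta$. The area of that rectangle is the bound in (8).

**Part III. The case $|a_{12}|,|a_{21}|\ge1/W$.** By (7), all entries of $R$ now have modulus at least $1/W$. Let $r_j(u,v)$ count the $x\in Q_j$ with all $|x_i|\ge1/W$ and $|f_{u,v}(x)|\le C'\rho$, where $C'$ is a large constant. By Part II, the matrices in this case contribute

$$\ll\iint_{|u|,|v|\le129}r_1r_2r_3\,du\,dv .$$

On each plane $x_j=1$, the polynomial $sf_{u,v}$ has the form treated in Lemma 4. Integrating also over $s\in[1,2]$, that lemma gives $\iint r_j^3\ll W^\eta$. Hölder's inequality finishes this case.

**Part IV. The case $\min(|a_{12}|,|a_{21}|)<1/W$.** There are $O(W)$ choices for the column containing the small entry, and $O(\beta\gamma W^2)$ choices for $R_3$. By (9) and (10), these two columns determine $u$ up to $O(\rho/\gamma)$ and $v$ up to $O(\rho/\beta)$. Thus all choices of the remaining column satisfy $|f_{u,v}|\ll\rho$ for one fixed pair with $|u|,|v|\le128$.

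On the square containing $Q_1$ we have $\partial_2f_{u,v}=1+O(c_0)$, and on the square containing $Q_2$ we have $\partial_1f_{u,v}=1+O(c_0)$. So the remaining column lies within $O(\rho)$ of a Lipschitz graph, which leaves $O(W)$ choices. There are $O(\beta\gamma W^4)$ matrices in all, and by (8) they contribute $O(1)$. □

## 6. Optimal strain of almost every triclinic lattice

Let $m$ be the invariant probability measure on lattices of covolume one. On compact sets, the measure that it induces on shapes is comparable to Lebesgue measure on Gram matrices modulo scaling.

**Lemma 6.** *There is a constant $C_1$ such that $m\{L:\sigma_L(t)\le C_1t^{-3}\}\gg t^{-\eta}$ for all large $t$.*

*Proof.* Put $W=t^{3/2}$ and $\rho=W^{-2}=t^{-3}$. Fix $c>0$ much smaller than $c_0$.

By Dirichlet's theorem, every $x\in[-c/2,c/2]^2$ is within $O(1/(n\sqrt t))$ of a rational point with some denominator $n\le t$. The denominators $n\le\theta t$ account for area $O(\theta)$. Taking $\theta$ small, at least half of this square is within $O(1/W)$ of rational points with denominator at most $t$. A maximal $2/W$-separated set of such points in $[-c,c]^2$ therefore has $\asymp W^2$ elements. Inserting $1$ as the $j$-th coordinate turns it into a set $P_j\subset\mathbb R^3$.

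There are $\asymp W^6$ matrices $M$ with $j$-th column in $P_j$ for each $j$. For each of them define

$$\mathcal G_M=\{G=G^\top:\ (M^\top GM)_{ii}\in[1,2],\ \ |(M^\top GM)_{ij}|\le\rho\ \ (i\ne j)\}.$$

These sets have volume $\asymp\rho^3$ and lie in a fixed compact set of positive definite matrices.

Fix $M$. The map $x\mapsto M^{-1}x/(M^{-1}x)_j$ is $C^1$-close to the identity near $e_j$ in the plane $x_j=1$. It therefore sends $P_j$ to a set $Q_j$ as in Lemma 5. Applied column by column, it sends a second matrix $M'$ to a matrix $R$. If $G\in\mathcal G_M\cap\mathcal G_{M'}$, then $M^\top GM=\operatorname{diag}(d)+O(\rho)$, and $d$ is counted by $w(R)$. Hence

$$\sum_{M'}\operatorname{vol}(\mathcal G_M\cap\mathcal G_{M'})\ll\rho^3\sum_Rw(R)\ll\rho^3W^\eta .$$

Since $W^6\rho^3=1$, the Cauchy–Schwarz inequality gives

$$\operatorname{vol}\Big(\bigcup_M\mathcal G_M\Big)\ge\frac{\big(\sum_M\operatorname{vol}\mathcal G_M\big)^2}{\sum_{M,M'}\operatorname{vol}(\mathcal G_M\cap\mathcal G_{M'})}\gg W^{-\eta}.$$

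For $G\in\mathcal G_M$, clearing the denominators of the columns of $M$ gives three integer vectors of length $O(t)$. Their cosines in the metric $G$ are at most $\rho$ in modulus. Rescaling $t$ by a constant completes the proof. □

To pass from measure $t^{-\eta}$ to almost every lattice, we use sublattices. In dimension $n$ and for a prime $p$, let $\mathcal T_pf(L)$ be the average of $f(p^{-1/n}L')$ over the sublattices $L'\subset L$ of index $p$.

**Theorem B** (Clozel, Oh and Ullmo [2]). *On functions of mean zero in $L^2(m)$, the norm of $\mathcal T_p$ is $\ll p^{-1/2+\eta}$ for $n=3$, and $\ll p^{-1/4}$ for $n=2$.*

**Theorem 3.** *For almost every lattice $L\subset\mathbb R^3$,*

$$\lim_{t\to\infty}\frac{\log\sigma_L(t)}{\log t}=-3 .$$

*For $2\le\kappa<3$, the shapes for which $\sigma_L(t)=O(t^{-\kappa})$ fails form a set of Hausdorff dimension at most $6-3/\kappa$.*

*Proof.* We first show that, for small $\rho$ and $t\ge1$,

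$$m\{L:\sigma_L(t)>\rho\}\ll\frac{t^\eta}{t^3\rho}.\tag{11}$$

Define $s$ by $C_1s^{-3}=\rho$. If $t<2s$, then (11) is trivial. Otherwise choose a prime $p$ with $\frac12(t/s)^3\le p\le(t/s)^3$, and let $\mathcal E=\{L:\sigma_L(s)\le\rho\}$.

If $\mathcal T_p1_{\mathcal E}(L)>0$, then $L$ contains a triple of length at most $p^{1/3}s\le t$ with cosines at most $\rho$ in modulus. So $\mathcal T_p1_{\mathcal E}$ vanishes on the set in (11). By Chebyshev's inequality and Theorem B, that set has measure at most

$$\frac{\|\mathcal T_p1_{\mathcal E}-m(\mathcal E)\|_2^2}{m(\mathcal E)^2}\ll\frac{p^{-1+\eta}}{m(\mathcal E)} .$$

Since $p\asymp t^3\rho$, Lemma 6 gives (11).

For any $0<\kappa<3$, take $\rho=t^{-\kappa}$ and $t=2^n$. Borel–Cantelli and the monotonicity of $\sigma_L$ give $\sigma_L(t)\ll t^{-\kappa}$ almost everywhere.

For the lower bound, restrict $G$ to a compact set of positive definite matrices. Suppose that an integer triple has cosines at most $\rho\le1/4$ in modulus for one such $G$. Then its normalized vectors have determinant $\asymp1$ in modulus, so the set of all such $G$ has volume $O(\rho^3)$. There are $O(t^9)$ triples. With $\rho=t^{-3-\eta}$ the total volume is summable along $t=2^n$, which proves the limit.

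Finally, suppose that $\sigma_L(t)=O(t^{-\kappa})$ fails. Then $\sigma_L(2t)>2t^{-\kappa}$ for infinitely many $t=2^n$. For each such $t$, all shapes $L'$ within distance $ct^{-\kappa}$ of $L$ satisfy $\sigma_{L'}(t)>t^{-\kappa}$, if $c$ is small. The space of shapes has dimension five. By (11), in any compact set the shapes with $\sigma_L(2t)>2t^{-\kappa}$ can therefore be covered by $O(t^{5\kappa}t^{\kappa-3+\eta})$ balls of radius $t^{-\kappa}$. Summing over $t=2^n$ bounds the dimension by $(6\kappa-3)/\kappa$. □

## 7. A bound for every lattice

Following the method of [1], we look for a triple inside a convex box tangent to the cone of orthogonal triples. We use the following case of quantitative nondivergence.

**Theorem C** (Kleinbock and Margulis [11, Theorem 5.2]). *Let $\Omega\subset\mathbb R^6$ be a ball. Let $\Psi(x)$ be a $9\times9$ matrix of polynomials of degree at most three, invertible on the concentric ball $3^9\Omega$. Suppose that $0<c\le1/9$ and $\sup_{x\in\Omega}\operatorname{covol}(\Psi(x)\Delta)\ge c$ for every nonzero subgroup $\Delta\subset\mathbb Z^9$. Then, for $0<\theta\le1$, the proportion of $x\in\Omega$ for which $\Psi(x)\mathbb Z^9$ has a nonzero vector shorter than $\theta c$ is $O(\theta^\alpha)$. The implied constant and $\alpha>0$ are absolute.*

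Decompose $\mathbb R^{3\times3}=\mathbb RI\oplus\mathcal U\oplus\mathcal S$. Here $\mathcal U$ is spanned by the skew-symmetric and the traceless diagonal matrices, and $\mathcal S$ consists of the symmetric matrices with zero diagonal. The dimensions are $1,5,3$. Let $D_t$ multiply the three summands by $t^{-1}$, $t^{-2/11}$ and $t^{7/11}$, so that $\det D_t=1$.

For $x=(y,d)\in\mathbb R^3\times\mathbb R^3$ put

$$\Phi_x(M)=P(y)^\top M\operatorname{diag}(d),\qquad P(y)z=(1-|y|^2)z+2(y\cdot z)y+2y\times z .$$

The matrix $P(y)$ is $1+|y|^2$ times a rotation. Let $\Omega$ be a ball about $(0,(1,1,1))$, so small that $\Phi_x$ is invertible on $3^9\Omega$.

**Lemma 7.** *Let $V\subset\mathbb R^{3\times3}$ be a subspace of dimension $1\le n\le8$. There is $x\in\Omega$ such that $I\notin\Phi_xV$ and the projection of $\Phi_xV$ to $\mathcal S$ has rank $r\ge2n/9$.*

*Proof.* Let $p_j$ be the columns of $P(y)$. As $y$ ranges over an open set, $p_j$ is not confined to any plane. Hence, as $x$ ranges over an open set, the matrices $\Phi_x^{-1}(I)$ span $\mathbb R^{3\times3}$. So $I\notin\Phi_xV$ on a dense open subset of $\Omega$.

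Let $V_j\subset\mathbb R^3$ be the space of $j$-th columns $M_j$ of the matrices $M\in V$. Some $j$ has $\dim V_j\ge n/3$. The $\mathcal S$-component of $\Phi_x(M)$ has entries

$$\tfrac12(d_l\,p_i\cdot M_l+d_i\,p_l\cdot M_i),\qquad i\ne l .$$

At $d=e_j$ these reduce to the two forms $\frac12p_i\cdot M_j$, $i\ne j$. For generic $y$, they have rank $\min(2,\dim V_j)\ge2n/9$ on $V$. Minors are polynomials in $x$, so the same lower bound holds on a dense open subset of $\Omega$. □

**Theorem 4.** *Every lattice $L\subset\mathbb R^3$ satisfies $\sigma_L(t)\ll t^{-18/11}$.*

*Proof.* Take $V,x,r$ as in Lemma 7. The kernel of the projection $\Phi_xV\to\mathcal S$ does not contain $I$, so it projects injectively to $\mathcal U$. Hence the exterior product of a basis of $\Phi_xV$ has a nonzero component in $\bigwedge^{n-r}\mathcal U\otimes\bigwedge^r\mathcal S$. The map $D_t$ multiplies this component by $t^{(9r-2n)/11}\ge1$.

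Let $\pi_+$ be the orthogonal projection onto the sum of the eigenspaces on which $\bigwedge^nD_t$ acts by a nonnegative power of $t$. We have shown that $\sup_{x\in\Omega}|\pi_+\Phi_x\omega|>0$ for each unit decomposable $n$-vector $\omega$. For $n=9$ this is trivial. By compactness, these suprema have a positive lower bound.

Let $\mathcal L$ be the lattice of matrices with columns in $L$. The covolumes of its nonzero subgroups are bounded below. So Theorem C applies to $D_t\Phi_x\mathcal L$, with $c$ independent of $t\ge1$. For each $t$, some $x\in\Omega$ therefore gives a lattice of covolume $\asymp1$ whose shortest vector has length $\gg1$.

By Minkowski's second theorem, this lattice has nine independent vectors of length $O(1)$. Their determinant is $\gg1$ in modulus, so one of them has $\mathbb RI$-component of size $\gg1$. This gives $M\in\mathcal L$ with

$$\Phi_x(M)=sI+U+S,\qquad|s|\asymp t,\qquad\|U\|\ll t^{2/11},\qquad\|S\|\ll t^{-7/11},$$

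where $U\in\mathcal U$ and $S\in\mathcal S$. Consequently

$$\Phi_x(M)^\top\Phi_x(M)=s^2I+s(U+U^\top)+O(t^{4/11}).$$

The matrix $U+U^\top$ is diagonal, and $\Phi_x$ preserves the angles between columns. Thus the columns of $M$ have lengths $\asymp t$ and cosines $O(t^{4/11-2})$. Rescaling $t$ by a constant proves the theorem. □

## 8. Second-order grids and their construction

Combining Lemma 1, Theorems 1, 3 and 4, and Theorem 5 of Appendix A gives the following.

**Corollary 1.** *Let $\varepsilon$ be smooth, scalar and positive. For every lattice $\Lambda$ and every large $t$, there is a balanced Yee grid with $1/t\le h<2/t$ on which $\operatorname{err}_j\ll h^{18/11}$ for each $j$. Except for a set of triclinic shapes of Hausdorff dimension at most $9/2$, these grids can be chosen so that*

$$\operatorname{err}_j\ll h^2\asymp N^{-2/3}.$$

By Theorem 1, no family of Yee grids improves on $N^{-2/3}$ in vacuum. By Theorem 2, for almost every lattice, aligned grids cannot pass the exponent $3/5$ there, even with very unequal spacings.

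A nearly optimal grid can typically be found at nearly linear cost in $N\asymp t^3$.

**Proposition 1.** *Let $0<\eta<1$. For almost every $L$ and all large $t=2^n$, a triple of length at most $t$ with cosines at most $\rho=t^{-3+\eta}$ in modulus can be found in $O(t^{3+3\eta})$ operations of exact real arithmetic.*

*Proof.* Such a triple exists by Theorem 3. Write $\hat g=g/|g|$. For each nonzero $g_1\in L$ of length at most $t$, list the lattice points of the ellipsoid

$$|x|^2+\rho^{-2}(x\cdot\hat g_1)^2\le2t^2 .$$

They include every admissible $g_2$.

For each admissible pair, test a shortest vector of $L$ for the quadratic form $|x|^2+\rho^{-2}\sum_{i\le2}(x\cdot\hat g_i)^2$. An admissible $g_3$ has value at most $3t^2$. Any two lattice vectors with value at most $3t^2$ have cross product $O(\rho t^2)=o(1)$, so they are parallel. The test therefore succeeds whenever an admissible $g_3$ exists.

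In dimension three, lattice reduction costs $(\log t)^{O(1)}$ operations, and listing then costs $O(1)$ per point. Over a compact set of Gram matrices, the mean number of listed pairs with $x\ne0$ is

$$\ll t^3\sum_{x\in\mathbb Z^3,\ 0<|x|\ll t}\rho t/|x|\ll t^6\rho=t^{3+\eta}.$$

By Markov's inequality and Borel–Cantelli, this number is $O(t^{3+2\eta})$ for almost every $L$. □

## 9. Conclusion

We have determined the exponent of the least strain needed to place a lattice on a balanced rectangular grid, for almost every lattice of each Bravais type. For triclinic lattices it is $3$, whereas a cell aligned with a fixed lattice vector allows at most $3/2$. For smooth media, rotating the grid therefore restores second order for almost every lattice, with the same stencil, a diagonal mass matrix and the FFT.

We have not proved second order for every triclinic lattice. For the exceptional shapes, if there are any, our exponent is $18/11$. The strain estimates do not involve $\varepsilon$, but the upper bounds on the band error do not cover discontinuous media. All estimates are asymptotic, and we have not tested their constants numerically.

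## Appendix A. The other thirteen Bravais lattices

**Theorem 5.** *If $\Lambda$ is cubic, tetragonal, orthorhombic, hexagonal or rhombohedral, then $\sigma_L(t)=0$ for large $t$. Every monoclinic lattice satisfies $\sigma_L(t)\ll t^{-2}$. Almost every lattice of either monoclinic type satisfies $\sigma_L(t)=t^{-4+o(1)}$.*

*Proof.* The lattices $\Lambda$ and $L$ have the same point group. In the first three systems there are three perpendicular twofold axes. Each contains a nonzero vector $g+Rg\in L$, where $R$ is the half-turn about it. In the next two systems there is a threefold rotation $R$. Take $g\in L$ neither parallel nor perpendicular to its axis, and put $v=g-Rg$. Then $g+Rg+R^2g$, $v$ and $Rv-R^2v$ are nonzero and orthogonal.

In the monoclinic case, let $L_2$ be the part of $L$ perpendicular to the twofold axis, and let $\mathbb Zg_0$ be the part on the axis. Then $2L\subset L_0:=L_2\oplus\mathbb Zg_0\subset L$. Define $\sigma_{L_2}$ as in (2), with pairs in place of triples. For large $t$,

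$$\sigma_{L_0}(2t)\le\sigma_L(t)\le\sigma_{L_2}(t).$$

**Part I. Every monoclinic lattice.** There are $\gg t^2$ primitive $g\in L_2$ with $|g|\le t$. Up to sign, their directions are $\gg t^{-2}$ apart. For each $g$, Minkowski's theorem gives $v\in L_2$ with $0<|v|\le t$ and $|v\cdot g|/|g|\ll1/t$.

A given $v$ serves $O(t/|v|)$ vectors $g$. So those with $|v|\le\theta t$ serve $O(\theta t^2)$ in all. For small $\theta$, some pair has $|v|>\theta t$, and its cosine is $O(t^{-2})$.

**Part II. The upper bound almost everywhere.** Repeat the proof of Lemma 6 for $2\times2$ matrices, with $W=t^2$ and $\rho=W^{-2}$. The off-diagonal entries of $M$ range over the fractions in $[-c,c]$ with denominator at most $t$. There are $\asymp W$ such fractions, and they are $1/W$-separated. We obtain $\asymp W^2$ sets $\mathcal G_M$, each of volume $\asymp\rho$.

In place of Lemma 5 there is the single condition $|d_1a_{12}+d_2a_{21}|\ll\rho$, and

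$$\sum_Rw(R)\ll\sum_R\min\Big(1,\frac\rho{\max(|a_{12}|,|a_{21}|)}\Big)\ll1+\rho W^2\ll1 .$$

Hence $m\{\sigma_{L_2}(t)\le Ct^{-4}\}\gg1$. Apply Theorem B with a prime $p\asymp t^\eta$, as in the proof of (11). This gives

$$m\{\sigma_{L_2}(\sqrt p\,t)>Ct^{-4}\}\ll t^{-\eta/2}.$$

Borel–Cantelli along $t=2^n$ yields $\sigma_{L_2}(t)\le t^{-4+o(1)}$ almost everywhere.

**Part III. The lower bound almost everywhere.** Let the Gram matrix $G_2\oplus y$ of $L_0$ range over a compact set, and put $\rho=t^{-4-\eta}$. Consider a triple $g_i=(v_i,z_i)\in\mathbb Z^2\times\mathbb Z$ of size $O(t)$ that has cosines at most $\rho$ in modulus for some matrix in this set.

Suppose first that some $z_i$ vanishes, say $z_1=0$. By near orthogonality, one of the other vectors, say $g_2$, has $|v_2|\asymp|g_2|$. Then $v_1,v_2$ have cosine $O(\rho)$. There are $O(t^4)$ such planar pairs, and each accounts for volume $O(\rho)$.

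Suppose next that no $z_i$ vanishes. For fixed $y$, the three inner products divided by the Euclidean lengths $|g_i||g_j|$ are affine functions of $G_2$. Their Jacobian has modulus

$$\prod_{i<j}\frac{|\det(v_i,v_j)|}{|g_i||g_j|}.$$

In a metric for which the triple is admissible, the cross product of $g_i,g_j$ is parallel to the third vector up to an angle $O(\rho)$. The cosine between that vector and the axis has modulus $\gg1/t$. So each factor above is $\gg1/t$, and the triple accounts for volume $O(t^3\rho^3)$.

There are $O(t^9)$ triples. The total volume is therefore $O(t^4\rho+t^{12}\rho^3)=O(t^{-\eta})$, and Borel–Cantelli along $t=2^n$ finishes the proof. □
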